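\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\newcommand{\diff}{\mathrm d}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title{Sequential estimation of a probability with guaranteed risk under normalized linear-exponential and general loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A sequential estimator $\hat p$ of a success probability $p$ guarantees a level $\lambda$ if its risk $\E[L(\hat p/p)]$ is at most $\lambda$ for every $p$ under consideration. Inverse binomial sampling is known to provide such guarantees for linear-linear and inverse-linear loss. This paper determines how far they extend when the stopping rule is arbitrary. A lower bound on the mean sample size is given for every continuous loss that vanishes at $1$ and is monotone on each side. When the bound is finite, a single randomized procedure attains it for all $p$, up to a factor $1+\epsilon$, a term $O(1/p)$ and an arbitrarily small increase in $\lambda$. Excluding levels that can be met without sampling, a guarantee on $(0,1)$ is possible if and only if $L(x)$ grows at most polynomially as $x \to \infty$. It is possible with mean sample size $O(1/p)$ if and only if, in addition, $L(x) \le \exp(O(1/x))$ as $x \to 0$. This rules out the linear-exponential loss with exponential penalty on overestimation. For that loss, under the restriction $p \ge p_0$, an explicit rule minimizes the mean number of successes to within an additive constant that depends on neither $p$ nor $p_0$. For large $p/p_0$ its mean sample size is of order $1/(p_0\log(p/p_0))$, rather than $1/p$.

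\emph{Keywords:} Sequential estimation, Inverse binomial sampling, Asymmetric loss function, LINEX loss, Sample size.
\end{abstract}

\section{Motivation and loss functions under study}
\label{sec:motiv}

When the success probability $p$ of a Bernoulli sequence may be small, an estimate $\hat p$ is usually judged by a \emph{normalized} loss $L(x)$, where $x=\hat p/p$. As $p$ is unknown, the risk should stay below a prescribed level whatever its value. The standard tool for this is \emph{inverse binomial sampling} \citep{Haldane45}, which stops at the $r$-th success and thus takes $r/p$ observations on average. It yields guarantees for squared error \citep{Mikulski76}, for absolute error \citep{Mendo09} and for the confidence of a relative interval \citep{MH10}.

\citet{Mendo10} extended these guarantees to two asymmetric functions with slopes $a,b>0$, the \emph{linear-linear} and \emph{inverse-linear} losses:
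\begin{align}
\label{eq:ll}
L(x) & = a(1-x)^+ + b(x-1)^+, \\
\label{eq:il}
L(x) & = a(1/x-1)^+ + b(x-1)^+.
\end{align}
That work also mentions, but does not analyze, the normalized form of the widely used \emph{linear-exponential} or LINEX loss \citep{Zellner86},
\begin{equation}
\label{eq:le}
L(x) = b\,[\exp(a(x-1))-a(x-1)-1], \qquad a \neq 0,\ b>0.
\end{equation}
Its optimality statements compare estimators within inverse binomial sampling. The same is true of the asymptotic theory for general losses in \citet{Mendo12}, which moreover assumes that $L$ is bounded by powers of $x$ at both ends. Other stopping rules are studied as $p \to 0$ by \citet{Hubert00} and by \citet{Baran10}, the latter with a loss of linear-exponential type.

Two questions remain. For which losses can the risk be guaranteed by \emph{some} stopping rule, and how many observations does this take? For the confidence of a relative interval, \citet{Dagum00} and \citet{Huber17} give lower bounds of order $1/p$ that hold for all rules. \citet{Huber17} also constructs a randomized estimator in inverse binomial sampling for which $p/\hat p$ has a fixed gamma distribution, so that its risk is constant for every loss. However, that constant is infinite for \eqref{eq:le} with $a>0$, and for other rapidly growing losses. It will be seen that in such cases the sample size is governed by values of the parameter far from the true one, and the order $1/p$ no longer applies.

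Several ideas used below come from other settings. The lower bounds rest on a change of measure, as in \citet{Wald47}. The general bound has the form of an infimum over answers and a supremum over alternatives, like that of \citet{Degenne19}, who treat finitely many answers with error probability tending to $0$. Bounding a loss by a likelihood ratio is the principle behind the e-posterior of \citet{Grunwald23}, and the mixture of likelihood ratios used for \eqref{eq:le} follows \citet{Robbins70}. The device of proposing an answer, checking it and starting again upon failure is taken from \citet{Yamamoto79} and \citet{Karnin16}.

Section~\ref{sec:main} gives matching bounds for general losses, characterizes the losses that admit a guarantee, and treats \eqref{eq:le} to within a bounded number of successes. Section~\ref{sec:disc} compares the optimum with the classical sampling plans, and finds the best possible sample size for \eqref{eq:ll} and \eqref{eq:il} when one slope is asymptotically large (with a mild restriction on the risk level in one case). Proofs are collected in Section~\ref{sec:proofs}.

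\section{Main results}
\label{sec:main}

Let $X_1,X_2,\ldots$ be independent Bernoulli variables with mean $p$. Let $S_n = X_1+\cdots+X_n$, and let $N_k$ be the time of the $k$-th success. A \emph{procedure} consists of a stopping time $N$ and an estimator $\hat p \ge 0$ based on the first $N$ observations. Both may use auxiliary randomization whose distribution does not depend on $p$. With $S=S_N$, the cost of a procedure will be expressed by its mean number of successes,
\begin{equation}
\nu(p) = \E_p[S] = p \E_p[N].
\end{equation}
Thus $\nu(p)=r$ in inverse binomial sampling. If $\nu(p)<\infty$, Wald's second identity \citep{Chow65} gives
\begin{equation}
\label{eq:wald}
\E_p[(S-pN)^2] = (1-p)\nu(p).
\end{equation}

Throughout the paper, a \emph{loss function} is a continuous function $L:(0,\infty) \to [0,\infty)$ with $L(1)=0$ that is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. The values $L(0)$ and $L(\infty)$ are defined as limits, and may be infinite. Given $\lambda>0$ and a nonempty set $\Pi \subseteq (0,1)$, a procedure \emph{guarantees $\lambda$ on $\Pi$} if, for every $p \in \Pi$, $N$ is almost surely finite and
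\begin{equation}
\eta(p) = \E_p[L(\hat p/p)] \le \lambda.
\end{equation}

For $p,q \in (0,1)$ and $y \ge 0$, define
\begin{align}
\label{eq:Delta}
\Delta(p,q) & = \log^+ \frac pq + \frac 1p \log \frac 1{1-q}, \\
\label{eq:phi}
\phi(p,y) & = \sup_{q \in \Pi} \frac{\log^+ L(y/q)}{\Delta(p,q)}, \\
\label{eq:rho}
\rho_\lambda(p) & = \inf \{ \E[\phi(p,Y)] : \E[L(Y/p)] \le \lambda \},
\end{align}
where the infimum is over random variables $Y \ge 0$. Note that $\Delta(p,q) \ge \log^+(p/q)+q/p \ge 1$. Informally, $\Delta(p,q)$ is the evidence gained per success against a distant value $q$. Then $\phi(p,y)$ is the number of successes needed before $y$ can be reported safely, and $\rho_\lambda(p)$ is the cost of the cheapest report that is accurate enough at $p$. The first two theorems make this precise.

\begin{theorem}
\label{teo:lower}
For any loss function and any $\Pi$, every procedure that guarantees $\lambda$ on $\Pi$ satisfies
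\begin{equation}
\sqrt{\nu(p)} \ge \sqrt{\rho_\lambda(p)} - \sqrt{2\lambda} - 1/4 \quad \text{for all } p \in \Pi.
\end{equation}
\end{theorem}

\begin{theorem}
\label{teo:upper}
Consider a loss function, $0<\lambda'<\lambda$ and $\epsilon>0$. There is a constant $C$, depending only on $L$, $\lambda$, $\lambda'$ and $\epsilon$, with the following property. For any $\Pi$ on which $\rho_{\lambda'}$ is finite, there is a randomized procedure that guarantees $\lambda$ on $\Pi$ and satisfies
\begin{equation}
\nu(p) \le (1+\epsilon)\rho_{\lambda'}(p) + C \quad \text{for all } p \in \Pi.
\end{equation}
\end{theorem}

These bounds settle which losses admit a guarantee when nothing is known about $p$. If $\lambda \ge L(0)$ or $\lambda \ge L(\infty)$, the constant estimator $0$ or $1$ respectively suffices, so these cases are excluded.

\begin{theorem}
\label{teo:class}
Consider a loss function, $\Pi=(0,1)$ and $0<\lambda<\min\{L(0),L(\infty)\}$.
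\begin{enumerate}
\item
Some procedure guarantees $\lambda$ if and only if
\begin{equation}
\label{eq:A}
L(x) = O(x^k) \text{ as } x \to \infty, \text{ for some } k.
\end{equation}
\item
Some procedure guarantees $\lambda$ with $\nu(p)$ bounded if and only if \eqref{eq:A} holds and
\begin{equation}
\label{eq:B}
\log^+ L(x) = O(1/x) \text{ as } x \to 0.
\end{equation}
In that case inverse binomial sampling with $\hat p=r/N$ does so for all sufficiently large $r$.
\item
Suppose that $L$ is convex, that \eqref{eq:A} holds, and that $x^\beta \log L(x) \to c \in (0,\infty)$ as $x \to 0$, with $\beta>1$. Let $\zeta>1$ solve $L(\zeta)=\lambda$, and let
\begin{equation}
\kappa = \frac{c}{\zeta^\beta} \max_{0<q<1} \frac{q^\beta}{-\log(1-q)}.
\end{equation}
Every procedure that guarantees $\lambda$ has $\liminf_{p \to 0} p^\beta \E_p[N] \ge \kappa$. For each $\epsilon>0$, one such procedure has $\limsup_{p \to 0} p^\beta \E_p[N] \le \kappa+\epsilon$.
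\end{enumerate}
\end{theorem}

The loss \eqref{eq:le} satisfies both conditions if $a<0$. If $a>0$ it violates \eqref{eq:A}, and so no procedure has a smaller maximum risk on $(0,1)$ than $\hat p=0$. It is then natural to take $\Pi=[p_0,1)$ for a given $p_0 \in (0,1)$. In this case a sharper result is available, with no factor $1+\epsilon$, no change in $\lambda$ and no randomization.

For $0<\lambda<L(0)$, let $\xi \in (0,1)$ and $\zeta>1$ be the two solutions of $L(x)=\lambda$. The Kullback--Leibler divergence per success is
\begin{equation}
D(s,q) = \log \frac sq + \frac{1-s}{s} \log \frac{1-s}{1-q}, \qquad 0<q \le s \le 1,\ q<1,
\end{equation}
with $0 \log 0=0$. Let $\ell(s)=\max\{1,D(s,p_0)\}$ for $s \ge p_0$, let $\ell(s)=1$ for $0 \le s<p_0$, and define
\begin{equation}
\label{eq:R}
R(s) = \frac{a\xi s}{p_0\,\ell(s)}.
\end{equation}
The proposed procedure resembles inverse binomial sampling, except that the target number of successes depends on the current relative frequency:
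\begin{equation}
\label{eq:rule}
N = \min\{n \ge 1 : S_n \ge r_0 + R(S_n/n)\}, \qquad \hat p = \frac{\xi(S+B)}{N}.
\end{equation}

\begin{theorem}
\label{teo:linex}
Consider the loss \eqref{eq:le} with $a,b>0$, and $0<\lambda<L(0)$.
\begin{enumerate}
\item
For any $p_0 \in (0,1)$, every procedure that guarantees $\lambda$ on $[p_0,1)$ satisfies
\begin{equation}
\nu(p) \ge R(p) - a\max\{\zeta,e^2\} \quad \text{for all } p \in [p_0,1).
\end{equation}
\item
There are $B>0$ and $r_0 \in \mathbb N$, depending only on $a$, $b$ and $\lambda$, such that for any $p_0 \in (0,1)$ the procedure \eqref{eq:rule} guarantees $\lambda$ on $[p_0,1)$ and satisfies
\begin{equation}
\nu(p) \le R(p) + 4r_0 \quad \text{for all } p \in [p_0,1).
\end{equation}
\end{enumerate}
\end{theorem}

\section{Discussion and further properties}
\label{sec:disc}

\subsection{Meaning and scope of the results}

The bounds in Section~\ref{sec:main} hold at each $p$, not merely in the worst case. Thus the procedure in Theorem~\ref{teo:upper} is nearly as economical, at every $p$, as any competitor that guarantees $\lambda'$, even one designed for that particular $p$.

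Theorem~\ref{teo:class} divides loss functions into three classes. The first, defined by \eqref{eq:A} and \eqref{eq:B}, contains \eqref{eq:ll} and \eqref{eq:il}. It is exactly the class in which a prescribed risk can be met by choosing $r$. (That these conditions suffice can also be deduced from the estimator of \citet{Huber17}; the point here is that they are necessary, whatever the stopping rule.) In the second class, \eqref{eq:A} holds and \eqref{eq:B} fails. Inverse binomial sampling then fails for every $r$ and every estimator, yet other rules succeed. For example, if $L(x)=\exp((1/x-1)^2)-1$ for $x \le 1$ and $L(x)=x-1$ for $x>1$, the optimum mean sample size for small $p$ is approximately $0.407/((1+\lambda)p)^2$. In the third class, \eqref{eq:A} fails and no nontrivial level can be guaranteed.

Two limitations should be noted. Within the first class, the general bounds do not identify the best constant value of $\nu$. Also, the constants $C$, $B$ and $r_0$ supplied by the proofs are very large, and no attempt has been made to bring them to a practical size.

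\subsection{Comparison with inverse binomial and fixed-size sampling}

By Theorem~\ref{teo:linex} and the bounds \eqref{eq:Dbounds} below, the least mean sample size under linear-exponential loss is
\begin{equation}
\label{eq:ENlinex}
\E_p[N] \sim \frac{a\xi}{p_0 \log(p/p_0)} \quad \text{as } p/p_0 \to \infty.
\end{equation}
The classical plans compare as follows.

\begin{proposition}
\label{prop:plans}
Under the hypotheses of Theorem~\ref{teo:linex}, let $p_0 \to 0$. The least $r$ for which inverse binomial sampling, with some estimator, guarantees $\lambda$ on $[p_0,1)$ is asymptotic to $a\xi/(p_0\log(1/p_0))$. The same guarantee can be obtained from a fixed sample of size $O(1/p_0)$.
\end{proposition}

The usual ranking of the two plans is therefore reversed for $p$ near $p_0$. There, inverse binomial sampling takes on the order of $1/(p_0^2\log(1/p_0))$ observations, almost the square of what a fixed sample needs. Furthermore, \eqref{eq:ENlinex} shows that no sequential rule improves on the fixed sample by more than a logarithmic factor.

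\subsection{Linear-linear and inverse-linear loss with an asymptotically large slope}

By Stirling's formula, the risks guaranteed in \citet[theorems 1 and 2]{Mendo10} are asymptotic to $(a+b)/\sqrt{2\pi r}$ as $r \to \infty$, uniformly in $a$ and $b$. Hence, if one slope $c$ tends to infinity, those estimators need $r \sim c^2/(2\pi\lambda^2)$. That paper observes that its estimators degrade as $a/b$ moves away from $1$. The next result gives the full extent of the possible improvement, over all stopping rules. Let
\begin{equation}
I(v) = v-1-\log v,
\end{equation}
and let $\nu^*$ be the infimum of $\sup_p \nu(p)$ over procedures that guarantee $\lambda$ on $(0,1)$.

\begin{proposition}
\label{prop:slope}
In \eqref{eq:ll} or \eqref{eq:il}, let one slope, denoted by $c$, tend to infinity, with the other slope and $\lambda$ fixed and positive. If $b \to \infty$ in \eqref{eq:ll}, assume $\lambda \le 3a/4$. Let $\omega$ solve $L(\omega)=\lambda$ on the side of $1$ that has the fixed slope. Then
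\begin{equation}
\nu^* \sim \frac{\log c}{I(\omega)},
\end{equation}
and this is asymptotically attained by inverse binomial sampling with estimators of the form $\Omega/N$.
\end{proposition}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{teo:lower}]
Fix $p \in \Pi$. It may be assumed that $\nu(p)<\infty$. Let $W=\max\{S,pN\}$. For $q \in \Pi$, the likelihood ratio at the stopping time satisfies
\begin{equation*}
\left(\frac qp\right)^S \left(\frac{1-q}{1-p}\right)^{N-S} \ge \exp\left(-S\log^+\frac pq - N\log\frac1{1-q}\right) \ge e^{-W\Delta(p,q)}.
\end{equation*}
Consequently
\begin{equation}
\label{eq:com}
\E_p\left[L(\hat p/q)\,e^{-W\Delta(p,q)}\right] \le \eta(q) \le \lambda.
\end{equation}

Fix $u>0$ and $\tau \in (0,1)$. Let $J_q^+$ and $J_q^-$ be the parts of the set $\{y \ge 0 : L(y/q)>e^{u\Delta(p,q)}\}$ that lie above and below $q$. From \eqref{eq:com} and $\Delta \ge 1$,
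\begin{equation}
\label{eq:J}
P_p[\hat p \in J_q^\pm,\ W \le (1-\tau)u] \le \lambda e^{-\tau u}.
\end{equation}
Each nonempty $J_q^+$ has the form $(y,\infty)$. These sets are therefore nested, and their union over $q \in \Pi$ is the union of an increasing sequence of them. Thus the bound \eqref{eq:J} also holds for that union. The same applies to the sets $J_q^-$, which have the form $[0,y)$. The two unions together make up $\{y : \phi(p,y)>u\}$, and so
\begin{equation*}
P_p[\phi(p,\hat p)>u] \le P_p[W>(1-\tau)u] + 2\lambda e^{-\tau u}.
\end{equation*}
The variable $Y=\hat p$ satisfies the constraint in \eqref{eq:rho}. Integrating over $u$ thus gives $\rho_\lambda(p) \le \E_p[W]/(1-\tau)+2\lambda/\tau$, and taking the infimum over $\tau$,
\begin{equation*}
\sqrt{\rho_\lambda(p)} \le \sqrt{\E_p[W]}+\sqrt{2\lambda}.
\end{equation*}
Finally, by \eqref{eq:wald},
\begin{equation*}
\E_p[W] = \nu(p)+\tfrac12\E_p|S-pN| \le \nu(p)+\tfrac12\sqrt{\nu(p)} \le \left(\sqrt{\nu(p)}+\tfrac14\right)^2. \qedhere
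\end{equation*}
\end{proof}

\begin{lemma}
\label{lem:chernoff}
Let $p \in (0,1)$, $h=-\log(1-p)$ and $k \in \mathbb N$. Each of the following is at most $e^{-kI(v)}$: $P_p[pN_k \le kv]$ for $0<v \le 1$; $P_p[pN_k \ge kv]$ for $v \ge 1$; and $P_p[h(N_k-k) \ge kv]$ for $v \ge 1$.
\end{lemma}

\begin{proof}
For $z<1$, $\E_p[e^{zpN_1}]=p/(e^{-zp}-1+p) \le 1/(1-z)$. Also $P_p[h(N_1-1) \ge t] \le e^{-t}$ for $t \ge 0$, so that $\E_p[e^{zh(N_1-1)}] \le 1/(1-z)$ for $0 \le z<1$. As $N_k$ is a sum of $k$ independent copies of $N_1$, Chernoff's bound with $z=1-1/v$ gives the three inequalities.
\end{proof}

\begin{lemma}
\label{lem:far}
Given $\alpha,\delta>0$ with $e^{5\delta}<1+\alpha$, there is $K$ such that, for all $k \in \mathbb N$ and all $s,q \in (0,1)$ with $|\log(s/q)|>K$,
\begin{equation}
P_q\left[\,|\log(sN_k/k)| \le 5\delta\,\right] \le \exp\left(-\frac{k\Delta(s,q)}{1+\alpha}\right).
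\end{equation}
\end{lemma}

\begin{proof}
Take $K \ge 1+5\delta$. If $q<se^{-K}$, the event implies $qN_k \le kv$ with $v=e^{5\delta}q/s<1$. Here $I(v) \ge \log(s/q)-1-5\delta$, whereas $\Delta(s,q) \le \log(s/q)+1$ because $-\log(1-q) \le 2q \le s$. Thus $I(v) \ge \Delta(s,q)/(1+\alpha)$ if $K$ is large enough.

If $q>se^K$, let $h=-\log(1-q)$. Then $s<e^{-K}$ and $\Delta(s,q)=h/s>e^K$. The event implies $h(N_k-k) \ge kv$ with $v=(e^{-5\delta}-e^{-K})\Delta(s,q)$. Since $I(v)/v \to 1$ as $v \to \infty$, and $e^{-5\delta}>1/(1+\alpha)$, a large enough $K$ ensures that $v \ge 1$ and $I(v) \ge \Delta(s,q)/(1+\alpha)$. In both cases Lemma~\ref{lem:chernoff} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:upper}]
The constants are chosen first; none of them depends on $\Pi$. Take $\alpha \in (0,1)$ with $(1+\alpha)(\lambda'+2\alpha) \le \lambda$ and $(1+\alpha)^3 \le 1+\epsilon$, and let $M=\lambda'(1+1/\alpha)$. The function $z \mapsto \min\{L(e^z),M+1\}$ is continuous and has finite limits at $\pm\infty$, so it is uniformly continuous. Hence there is $\delta>0$, with $e^{5\delta}<1+\alpha$, such that
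\begin{equation}
\label{eq:unif}
L(xe^w) \le L(x)+\alpha \quad \text{whenever } L(x) \le M,\ |w| \le 4\delta.
\end{equation}
Take $K$ from Lemma~\ref{lem:far}, and let
\begin{equation*}
M' = 1+\sup\{L(xe^w) : L(x) \le M,\ |w| \le K\}.
\end{equation*}
This is finite because, on each side of $1$, either $L \le M$ throughout or the condition $L(x) \le M$ bounds $|\log x|$. By Lemma~\ref{lem:chernoff}, $r \in \mathbb N$ can be chosen so that
\begin{equation*}
\sigma = \sup_{0<p<1} \sum_{j \ge r} P_p\left[\,|\log(pN_j/j)|>\delta\,\right]
\end{equation*}
satisfies $M'\sigma \le \alpha$ and $1-2\sigma \ge 1/(1+\alpha)$.

For each of the countably many possible values $t$ of $r/N_r$, let $\Pi_t=\{s \in \Pi : |\log(s/t)| \le 3\delta\}$. If $\Pi_t$ is nonempty, select $s_t \in \Pi_t$ and a random variable $Y_t \ge 0$ such that
\begin{equation}
\label{eq:Yt}
\begin{gathered}
\E[L(Y_t/s_t)] \le \lambda', \qquad L(Y_t/s_t) \le M, \\
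\E[\phi(s_t,Y_t)] \le (1+\alpha)\Bigl(1+\inf_{s \in \Pi_t}\rho_{\lambda'}(s)\Bigr).
\end{gathered}
\end{equation}
To do so, start from a pair $(s_t,Y)$ that satisfies the constraint in \eqref{eq:rho} at level $\lambda'$ and comes within $1$ of this infimum. Then condition $Y$ on $L(Y/s_t) \le M$. That event has probability at least $1/(1+\alpha)$ by Markov's inequality, and the conditioning does not increase the mean loss.

The procedure repeats the following round, with new observations and new randomization, until a round is accepted.
\begin{itemize}
\item
Sample until $r$ successes occur, and set $t=r/N_r$. If $\Pi_t$ is empty, reject the round.
\item
Draw $Y$ with the distribution of $Y_t$, and set $k=\max\{r,\lceil(1+\alpha)\phi(s_t,Y)\rceil\}$.
\item
Begin a new sequence of observations, with success times $N_j'$. For $j=r,\ldots,k$, check at time $N_j'$ that $|\log(tN_j'/j)| \le 2\delta$. Reject the round as soon as a check fails. If none fails, accept it and report $\hat p=Y$.
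\end{itemize}

Fix $p \in \Pi$. A round is accepted if $|\log(t/p)| \le \delta$ and $|\log(pN_j'/j)| \le \delta$ for all $j \ge r$. Its acceptance probability is therefore at least $1-2\sigma \ge 1/(1+\alpha)$. Rounds are independent and identically distributed. Hence $\nu(p)$ is at most $1+\alpha$ times the mean number of successes in one round, and
\begin{equation}
\label{eq:round}
\eta(p) \le (1+\alpha)\E_p[L(Y/p);\ \text{the round is accepted}].
\end{equation}

To bound the cost, condition on $t$. If $p \in \Pi_t$, the checking stage uses on average at most $r+(1+\alpha)^2(1+\rho_{\lambda'}(p))$ successes, by \eqref{eq:Yt}. If $p \notin \Pi_t$, passing check $j$ requires $|\log(pN_j'/j)|>\delta$, so the average is at most $r+\sigma$. Therefore
\begin{equation*}
\nu(p) \le 2(1+\alpha)r+(1+\alpha)^3(1+\rho_{\lambda'}(p)),
\end{equation*}
which has the required form.

To bound the expectation in \eqref{eq:round}, condition on $t$ again. If $|\log(t/p)| \le \delta$ then $|\log(s_t/p)| \le 4\delta$, and \eqref{eq:unif} and \eqref{eq:Yt} give the bound $\lambda'+\alpha$. The other values of $t$ have total probability at most $\sigma$, and for them the conditional expectation is at most $M'$. Indeed, this is immediate if $\Pi_t$ is empty or $|\log(s_t/p)| \le K$. Otherwise, acceptance implies $|\log(s_tN_k'/k)| \le 5\delta$. By Lemma~\ref{lem:far} and \eqref{eq:phi}, the probability of this event given $t$ and $Y$ is at most
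\begin{equation*}
\exp(-\phi(s_t,Y)\Delta(s_t,p)) \le 1/\max\{1,L(Y/p)\},
\end{equation*}
so that the conditional expectation is at most $1$. Altogether, $\eta(p) \le (1+\alpha)(\lambda'+\alpha+M'\sigma) \le \lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:class}]
(a) Suppose that a procedure guarantees $\lambda<L(0)$. Then $P_{1/2}[\hat p>0]>0$, so there are integers $n,k$ and $y>0$ for which the event $\{N=n,\ S=k,\ \hat p \ge y\}$ has probability $\pi_0>0$ under $p=1/2$. Under $q \le \min\{y,1/2\}$ its probability is $\pi_0 2^n q^k(1-q)^{n-k} \ge \pi_0q^k$. Thus $L(y/q) \le \lambda/(\pi_0q^k)$, which is \eqref{eq:A}.

Conversely, \eqref{eq:A} implies that $\log^+L(p/q)/\Delta(p,q)$ is bounded for $q \le p$. For $q>p$ this ratio is at most $\log^+L(p)$. Hence $\rho_{\lambda/2}(p) \le \phi(p,p)<\infty$, and Theorem~\ref{teo:upper} applies.

(b) Suppose that $\lambda$ is guaranteed with $\nu$ bounded. Then \eqref{eq:A} holds by (a), and $\rho_\lambda$ is bounded by Theorem~\ref{teo:lower}. Choose $x_1>1$ with $L(x_1)>\lambda$. Any $Y$ allowed in \eqref{eq:rho} has $P[Y \le x_1p] \ge 1-\lambda/L(x_1)$. Taking $q=1/2$ in \eqref{eq:phi} gives, for $p<1/(2x_1)$,
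\begin{equation*}
\rho_\lambda(p) \ge \left(1-\frac{\lambda}{L(x_1)}\right) \frac{p\log^+L(2x_1p)}{\log 2},
\end{equation*}
and \eqref{eq:B} follows.

Conversely, for $\hat p=r/N_r$, Lemma~\ref{lem:chernoff} and Fubini's theorem give
\begin{equation}
\label{eq:ibs}
\sup_{0<p<1} \eta(p) \le \int_0^\infty e^{-rI(1/x)}\,|\diff L(x)|.
\end{equation}
Now $I(1/x) \sim \log x$ as $x \to \infty$, and $I(1/x) \sim 1/x$ as $x \to 0$. Summing over dyadic intervals shows that, under \eqref{eq:A} and \eqref{eq:B}, the integral is finite for some $r$. It then tends to $0$ as $r \to \infty$, by dominated convergence.

(c) Since $\zeta$ depends continuously on $\lambda$, by Theorems~\ref{teo:lower} and \ref{teo:upper} it suffices to prove that $p^{\beta-1}\rho_\lambda(p) \to \kappa$ as $p \to 0$, for each $\lambda>0$. Given $0<c_1<c<c_2$, there is $C_1$ such that
\begin{equation}
\label{eq:sandwich}
c_1x^{-\beta}-C_1 \le \log^+L(x) \le c_2x^{-\beta}+C_1(1+\log^+x) \quad \text{for all } x>0.
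\end{equation}
Taking $Y=\zeta p$, the upper bound in \eqref{eq:sandwich} yields $\rho_\lambda(p) \le (c_2/c)\kappa p^{1-\beta}+C_1(2+\log\zeta)$. In the other direction, any $Y$ allowed in \eqref{eq:rho} has $\E[Y] \le \zeta p$, and thus $\E[Y^{-\beta}] \ge (\zeta p)^{-\beta}$, by two applications of Jensen's inequality. Use in \eqref{eq:phi} the value $q$ that attains the maximum defining $\kappa$. For $p<q$, the lower bound in \eqref{eq:sandwich} yields $\rho_\lambda(p) \ge (c_1/c)\kappa p^{1-\beta}-C_1$. It remains to let $c_1,c_2 \to c$.
\end{proof}

\begin{lemma}
\label{lem:ell}
The function $\ell$ is nondecreasing. For $p \in [p_0,1)$ and $s \in (0,1]$,
\begin{align}
\label{eq:slow}
\ell(s) & \le (2+\log(s/p))\,\ell(p) && \text{if } s \ge p, \\
\label{eq:worst}
p_0\,\ell(s) & \le p\,D(s,p) && \text{if } s \ge e^2p, \\
\label{eq:tangent}
\ell(s) & \ge (1-\theta(p/s-1))\,\ell(p),
\end{align}
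where $\theta \in [0,(1-p)^{-1/2}]$ does not depend on $s$.
\end{lemma}

\begin{proof}
For $q \le s$, $(1-s)\log((1-s)/(1-q))$ lies in $[q-s,0]$. Thus
\begin{equation}
\label{eq:Dbounds}
\log(s/q)-1 \le D(s,q) \le \log(s/q).
\end{equation}
This gives $\ell(s) \le \ell(p)+1+\log(s/p)$ for $s \ge p$, and hence \eqref{eq:slow}. For $q \le e^{-2}s$ it gives $D(s,q) \ge 1$, so that
\begin{equation*}
\frac{\partial}{\partial q}\,[qD(s,q)] = D(s,q)-\frac{s-q}{s(1-q)} \ge 0.
\end{equation*}
As $\ell(s)=D(s,p_0)$ for $s \ge e^2p_0$, \eqref{eq:worst} follows.

The derivative of $D(s,p_0)$ with respect to $w=1/s$ is $\log((1-s)/(1-p_0))$. It increases with $w$, and both it and $D(s,p_0)$ vanish at $s=p_0$. Therefore $\ell$ is a convex, nonincreasing function of $w \ge 1$. A supporting line at $w=1/p$ gives \eqref{eq:tangent}, with $\theta$ equal to either $0$ or $\log((1-p_0)/(1-p))/(p\ell(p))$. In both cases $\theta \le -p^{-1}\log(1-p) \le (1-p)^{-1/2}$, because the logarithmic mean of $1$ and $1-p$ is at least their geometric mean.
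\end{proof}

The first inequality in the next lemma is of the type found by \citet{Starr68}.

\begin{lemma}
\label{lem:rule}
For $r_0 \ge 66$ and $p \in [p_0,1)$, the stopping time in \eqref{eq:rule} satisfies $\E_p[S/N] \ge p$ and $\nu(p) \le R(p)+4r_0$.
\end{lemma}

\begin{proof}
The stopping condition can be written as
\begin{equation*}
\frac{r_0}{S_n}+\frac{a\xi}{p_0\,n\,\ell(S_n/n)} \le 1.
\end{equation*}
It holds once $S_n \ge 2r_0$ and $n \ge 2a\xi/p_0$, so $\nu(p)<\infty$. Its left-hand side is nonincreasing in $S_n$, so changing a failure into a success cannot increase $N$. Now
\begin{equation*}
\frac SN-p = \sum_{i \ge 1}(X_i-p)\frac{\mathbf 1\{N \ge i\}}{N},
\end{equation*}
and the absolute values of the terms add up to at most $1$. The indicator does not depend on $X_i$, and $1/N$ is nondecreasing in $X_i$. Conditioning on the other observations shows that each term has nonnegative mean. This proves the first inequality.

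For the second, let $m=R(p)+r_0$ and consider the state just before stopping:
\begin{equation*}
k=S_{N-1} \ge r_0-1, \qquad s=\frac{k}{N-1}, \qquad v=\frac ps, \qquad Z=p(N-1)-k=k(v-1).
\end{equation*}
Since $k<r_0+R(s)$, multiplication by $v\ell(s)/\ell(p)$ gives
\begin{equation}
\label{eq:cont}
\frac{kv\ell(s)}{\ell(p)} < R(p)+\frac{r_0v\ell(s)}{\ell(p)}.
\end{equation}
By \eqref{eq:tangent}, the left-hand side is at least $kv(1-\theta(v-1))=k+(1-\theta)Z-\theta Z^2/k$. On the right, $v\ell(s)/\ell(p)$ is at most $v$ if $v \ge 1$, and at most $v(2-\log v) \le 2$ if $v<1$, by \eqref{eq:slow}. In either case it is at most $2+|Z|/k$. Thus \eqref{eq:cont} implies
\begin{equation*}
k+(1-\theta)Z \le R(p)+2r_0+\frac{r_0|Z|+\theta Z^2}{k}.
\end{equation*}
If $k \ge m/2$, using $2r_0|Z| \le r_0m+Z^2$ leads to
\begin{equation}
\label{eq:path}
k+(1-\theta)Z \le R(p)+3r_0+(1+\theta)^2Z^2/m.
\end{equation}
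If $k<m/2$, \eqref{eq:path} holds as well, because $(1-\theta)Z \le m/2+(1-\theta)^2Z^2/(2m)$.

Expectations are now taken in \eqref{eq:path}. Clearly $\E_p[k] \ge \nu(p)-1$. From $Z=(pN-S)+X_N-p$ it follows that $-p \le \E_p[Z] \le 1-p$, and thus $(1-\theta)\E_p[Z] \ge -1$ by the bound on $\theta$. Doob's inequality for the martingale $pn-S_n$ stopped at $N$, together with \eqref{eq:wald}, gives $\E_p[Z^2] \le 4(1-p)\nu(p)$. As $(1+\theta)^2(1-p) \le 4$,
\begin{equation}
\label{eq:self}
\nu(p) \le R(p)+3r_0+2+16\nu(p)/m.
\end{equation}
For $m \ge 66$ this implies $\nu(p) \le m(3m+2)/(m-16) \le 4m$. Substituting back into \eqref{eq:self}, $\nu(p) \le R(p)+3r_0+66 \le R(p)+4r_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:linex}]
(a) By Jensen's inequality, $\xi \le \E_p[\hat p/p] \le \zeta$ for all $p \in [p_0,1)$. Combining the upper bound at $p_0$ with $\eta(p_0) \le \lambda=L(\zeta)$,
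\begin{equation*}
\E_{p_0}[e^{a(\hat p/p_0-1)}] \le \lambda/b+a(\zeta-1)+1 = e^{a(\zeta-1)}.
\end{equation*}
Fix $p$ with $\nu(p)<\infty$, and let $T$ be the log-likelihood ratio of $p$ against $p_0$ at time $N$. Wald's identity gives $\E_p[T]=\nu(p)D(p,p_0)$. As in the Donsker--Varadhan inequality,
\begin{equation*}
e^{a\zeta} \ge \E_p[e^{a\hat p/p_0-T}] \ge \exp\left(\frac{a\xi p}{p_0}-\nu(p)D(p,p_0)\right).
\end{equation*}
If $D(p,p_0) \ge 1$, this yields $\nu(p) \ge R(p)-a\zeta$. Otherwise $p<e^2p_0$ by \eqref{eq:Dbounds}, so $R(p)<ae^2$ and the claim is trivial.

(b) Let $B>0$ and $r_0 \ge \max\{66,B^2\}$, which implies $B \le r_0/2$. The bound on $\nu(p)$ is given by Lemma~\ref{lem:rule}, so only the risk needs to be considered. Fix $p \in [p_0,1)$, and let
\begin{equation*}
m=R(p)+r_0, \qquad u=\frac{S}{pN}, \qquad x=\frac{\hat p}{p}=\xi u+\frac{\xi B}{pN}=\xi u\left(1+\frac BS\right).
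\end{equation*}
As $S \ge r_0$, it holds that $x \le 2u$. Write $L(x)=\lambda-g(x-\xi)+G(x)$, where $g=-L'(\xi)>0$ is a constant and
\begin{equation*}
G(x)=be^{a(\xi-1)}\left[e^{a(x-\xi)}-a(x-\xi)-1\right].
\end{equation*}
Lemma~\ref{lem:rule} and Jensen's inequality give $\E_p[x-\xi] \ge \xi B/\nu(p) \ge \xi B/(4m)$. It will be shown that
\begin{equation}
\label{eq:G}
\E_p[G(x)] \le C_0/m,
\end{equation}
with $C_0$ depending only on $a$ and $b$. The choice $B=4C_0/(g\xi)$ then ensures $\eta(p) \le \lambda$.

Consider first the event $u \le e^3$. By Lemma~\ref{lem:ell}, $\ell(up) \le 5\ell(p)$, so the stopping condition gives
\begin{equation*}
pN=\frac Su \ge \frac{r_0}{u}+\frac{R(p)\ell(p)}{\ell(up)} \ge e^{-3}m.
\end{equation*}
Hence $(B/(pN))^2 \le e^6/m$. Moreover, Doob's inequality for the reversed martingale $S_n/n$, over $n \ge e^{-3}m/p$, gives $\E_p[(u-1)^2;\ u \le e^3] \le 4e^3/m$. Since $x \le 2e^3$, Taylor's theorem yields $G(x) \le \frac12a^2b\exp(2e^3a)(x-\xi)^2$. Therefore
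\begin{equation}
\label{eq:bulk}
\E_p[G(x);\ u \le e^3] \le a^2b\exp(2e^3a)(4e^3+e^6)/m.
\end{equation}

Consider now the event $u>e^3$. Let $s=S/N=up$ and $d=D(s,p)$. By \eqref{eq:Dbounds}, $d \ge \frac23\log u>2$. From \eqref{eq:slow}, $R(s) \ge R(p)u/(2+\log u) \ge R(p)$; and from \eqref{eq:worst}, $R(s) \ge a\xi u/d$. The stopping condition thus implies
\begin{equation}
\label{eq:tailstop}
S \ge m, \qquad a\xi u \le (S-r_0)d.
\end{equation}
Define the mixture of likelihood ratios
\begin{equation*}
\Lambda=\int_p^1\left(\frac tp\right)^S\left(\frac{1-t}{1-p}\right)^{N-S}\frac{p}{t^2}\,\diff t,
\end{equation*}
which has $\E_p[\Lambda] \le 1$. On the interval $s(1-1/S) \le t \le s$, which is contained in $[p,1]$, the integrand is at least $(1-1/S)^Se^{Sd}p/s^2$. Thus $\Lambda \ge e^{Sd}/(4uS)$. Also $G(x) \le be^{ax}$, because $x>\xi$. Using $S \ge m$,
\begin{equation}
\label{eq:Q}
mG(x) \le 4bQ\Lambda, \qquad \text{where } Q=uS^2e^{ax-Sd}.
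\end{equation}
To bound $Q$, suppose first that $S \le 4au$. By \eqref{eq:tailstop},
\begin{equation*}
ax-Sd \le (S-r_0)(1+B/S)d-Sd \le -(r_0-B)d \le -r_0d/2,
\end{equation*}
and so $Q \le 16a^2u^{3-r_0/3} \le 16a^2$. If instead $S>4au$, then $ax \le S/2 \le Sd/4$, and
\begin{equation*}
Q \le ue^{-Sd/4} \cdot S^2e^{-Sd/2} \le u^{1-S/6} \cdot S^2e^{-S} \le 1.
\end{equation*}
It follows from \eqref{eq:Q} that $\E_p[G(x);\ u>e^3] \le 4b(1+16a^2)/m$. Together with \eqref{eq:bulk}, this establishes \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plans}]
Let $w=\log(1/p_0)$. Since $\nu(p)=r$, letting $p \to 1$ in Theorem~\ref{teo:linex}(a) gives $r \ge a\xi/(p_0w)-O(1)$. Conversely, if $r \ge r_0+\max_sR(s)$, the rule \eqref{eq:rule} stops no later than $N_r$, so its estimate is available under inverse binomial sampling. (As $L$ is convex, it may be replaced by its conditional mean given $N_r$.) For $s \le 1/w$, $R(s) \le a\xi/(p_0w)$; and for $s>1/w$, \eqref{eq:Dbounds} gives $\ell(s) \ge w-\log w-1$. Thus $\max_sR(s) \le (1+o(1))a\xi/(p_0w)$.

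For a fixed size $n$, the estimator $S_n/n$ is unbiased, and the binomial moment generating function gives
\begin{equation*}
\eta(p) \le b\left[\exp\left(np(e^{a/(np)}-1)-a\right)-1\right].
\end{equation*}
This tends to $0$ as $np \to \infty$, so a size $O(1/p_0)$ is enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slope}]
Let $H$ be the side with the large slope, namely $H=[0,1)$ if $c=a$ and $H=(1,\infty)$ if $c=b$. Let $L_0$ equal $L$ outside $H$ and $0$ on $H$. This function does not depend on $c$.

For the upper bound, take $\omega'$ strictly between $1$ and $\omega$, and $\epsilon>0$. Use $r=\lceil(1+\epsilon)\log c/I(\omega')\rceil$ and $\hat p=\omega'r/N_r$. The difference $|L_0(\omega'x)-L_0(\omega')|$ is at most a constant times $|x-1|+|1/x-1|$. Applying \eqref{eq:ibs} to the latter function shows that $\E_p[L_0(\hat p/p)] \to L_0(\omega')<\lambda$, uniformly in $p$. By Lemma~\ref{lem:chernoff}, the rest of the risk is at most
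\begin{equation*}
c\int_1^\infty e^{-rI(\omega'z)}\,\diff z \quad \text{if } c=a, \qquad c\int_1^\infty e^{-rI(\omega'/z)}\,\diff z \quad \text{if } c=b.
\end{equation*}
Each integral is finite for $r=2$, and the value of $I$ in it is at least $I(\omega')$. This contribution is therefore $O(ce^{-rI(\omega')})=o(1)$, and $\lambda$ is guaranteed for large $c$. Letting $\epsilon \to 0$ and $\omega' \to \omega$ gives $\limsup\nu^*/\log c \le 1/I(\omega)$.

For the lower bound, consider a sequence $c \to \infty$ and procedures that guarantee $\lambda$ with $\sup_p\nu(p)/\log c \to v<\infty$. Set $p=1/c$, $U_c=\hat p/p$ and $V_c=pN/\log c$. These variables have bounded means under $P_p$, so along a subsequence $(U_c,V_c)$ converges in distribution to some $(U,V)$. By Fatou's lemma, $\E[V] \le v$ and $\E[L_0(U)] \le \lambda$. By \eqref{eq:wald}, $(S-pN)/\log c \to 0$ in probability. Thus, for fixed $t>0$, the log-likelihood ratio of $p$ against $tp$ is
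\begin{equation*}
-S\log t+(N-S)\log\frac{1-p}{1-tp}=(I(t)V_c+o_P(1))\log c.
\end{equation*}
For $\epsilon>0$, the event $F=\{U_c/t \in H,\ |U_c/t-1|>\epsilon\}$ entails a loss of at least $c\epsilon$ under $tp$, so $P_{tp}[F] \le \lambda/(c\epsilon)$. Changing measure,
\begin{equation*}
P_p[F,\ I(t)V_c<1-\epsilon] \le c^{1-\epsilon/2}\lambda/(c\epsilon)+o(1) \to 0.
\end{equation*}
These conditions define a relatively open subset of $[0,\infty)^2$, which consequently has probability $0$ for $(U,V)$. Hence, almost surely, $I(t)V \ge 1$ for all rational $t>0$ with $U/t \in H$. Taking $t=1$ shows that $U \notin H$. Letting $t \to U$ shows that $U \neq 1$ and $V \ge 1/I(U)$, where $1/I(0)$ is read as $0$. To conclude that $v \ge 1/I(\omega)$, it suffices to find $\mu>0$ such that
\begin{equation}
\label{eq:support}
1/I(x) \ge 1/I(\omega)-\mu(L_0(x)-\lambda) \quad \text{for all } x \notin H,\ x \neq 1.
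\end{equation}

The second derivative of $1/I(x)$ has the sign of $f(x)=2(x-1)^2-I(x)$. Here $f(1)=0$ and $f'(x)=(x-1)(4-1/x)$. Thus $1/I$ is convex and decreasing on $(1,\infty)$, and its tangent at $\omega$ gives \eqref{eq:support} for $c=a$.

On $[0,1)$, $1/I$ is increasing; it is concave up to some point below $1/4$, and convex thereafter. For $c=b$ in \eqref{eq:ll}, the hypothesis gives $\omega \ge 1/4$. The tangent at $\omega$ lies below the convex part. Its value at $0$ is $(I(\omega)-1+\omega)/I(\omega)^2$. This is nonpositive, since the numerator is convex in $\omega$ and nonpositive at $1/4$ and $1$. The tangent therefore lies below the concave part too, which gives \eqref{eq:support}.

Finally, for $c=b$ in \eqref{eq:il}, $L_0$ is affine in $z=1/x>1$. The function $1/I(1/z)$ is decreasing, and its second derivative has the sign of $2(z-1)^2-z(2-z)I(1/z)$. This is positive, because $z(2-z) \le 1$ and $I(1/z) \le (z-1)^2/2$. The tangent at $z=1/\omega$ gives \eqref{eq:support}.
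\end{proof}

\end{document}
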